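# The detection boundary of an arbitrary change in a dynamic network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to one logarithmic factor, how many snapshots are needed to detect any given change in a dynamic network. The change $\Delta$ in the link probabilities is an arbitrary signed matrix, known only up to a relabeling of the $n$ nodes. If link probabilities are at most $\rho$, the required number of snapshots lies between $c\rho/\Gamma(\Delta)$ and $C\lceil\rho\log n/\Gamma(\Delta)\rceil$. Here $\Gamma$ is the largest of five explicit quantities: weighted subgraph densities of $\Delta$ and of $\Delta^2$, and three norms of $\Delta$ after neighborhood smoothing. No smoothness, rank or sparsity condition is imposed. We then determine the cost of not knowing $\Delta$. A single model-free test is within a factor $Cn^{1/3}\log n$ of the optimum for every change, and the exponent $1/3$ cannot be lowered. The test extends to multiple change-point detection and adapts to network sparsity. The main tool is a new exponential moment bound for the overlap of a matrix with a random relabeling of itself.

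## 1 Introduction

Networks recorded over time can change in many ways. Communities merge, a node takes on a new role, or a small group rewires its links while all degrees stay the same. Theory for change-point detection usually summarizes a change by one matrix norm and studies the hardest change of a given size. Two changes with the same norm can, however, require very different amounts of data.

Zhao, Chen and Lin [22] argued that a detector should exploit the structure of the network, instead of treating it as a long vector, while remaining model-free. They smoothed over node neighborhoods and replaced the Frobenius norm by the maximum row norm, which responds to the change of a single node. They left adaptation to sparsity open. Their proposal raises two questions. Which features of a change really determine whether it can be detected? And can one model-free procedure make full use of them?

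We answer both questions. The benchmark is an oracle that is told the entire pattern of the change, but not which nodes play which roles. We give a formula for the oracle's sample complexity that holds for every pattern and at every sparsity level. The formula shows that the Frobenius and maximum row norms each capture one extreme case of a subgraph density. It also lets us compare a fixed test with the oracle on all patterns at once. The smallest possible worst-case loss is $n^{1/3}$, up to logarithmic factors.

Section 2 reviews earlier results, and Section 3 states the detection boundary. Section 4 constructs the tests and the change-point procedure. Section 5 gives examples, and Section 6 concludes. All proofs are in the supplementary material.

## 2 Related work

Neighborhood smoothing was introduced in [21] and adapted to dynamic networks in [22]. Minimax results for network changes cover the Frobenius norm [12, 19], the operator norm [9, 12], and sparse changes of low-rank networks [10]. Each describes the worst case over a class of changes, whereas our bounds hold for each change separately.

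A second line of work studies planted patterns of a specific shape. Examples are submatrices [6, 16], dense communities [3], sparse principal components [5], and matchings and stars [2]. The general bounds in [2] are tight only in special cases.

The closest result is that of Elimelech and Huleihel [8], who plant an arbitrary unweighted graph in an Erdős–Rényi graph. They identify maximum subgraph density, maximum degree and edge count as the relevant quantities. Their bounds are tight for constant edge probabilities. For vanishing signals they are tight for many families but, as the authors note, not in general. Corollary 5.1 gives the corresponding lower bound for every graph and every signal strength. For signed changes these three quantities no longer suffice, and our formula contains two more. The papers [4, 20] ask which constant-degree polynomial tests are best for general planted structures. Our lower bounds apply to all tests.

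Comparison with an oracle that knows the instance up to relabeling follows competitive distribution testing [1]. Our local statistic uses the sample splitting of [12, 19], and our selection of short significant intervals is in the spirit of [11]. The lower bound uses a permanent inequality [7], triangular truncation [13], and decoupling by a random bipartition as in [18]. To our knowledge, the recursion that combines these tools is new.

## 3 Detection boundary for an arbitrary change

Networks are undirected and have no loops, and $n\ge2$. We observe $h$ adjacency matrices with link probability matrix $P$, followed by $h$ with link probability matrix $Q$. Entries are Bernoulli, independently over time and over pairs $i<j$. Let $\mathcal P_\rho$ be the set of symmetric zero-diagonal matrices with entries in $[0,\rho]$, where $0<\rho\le1$ may depend on $n$ in any way.

Known network structure is represented by a partition of the nodes into neighborhoods $\mathcal N_1,\dots,\mathcal N_K$, each of size at least $\delta n$. These could be communities learned from earlier data. The basic case is $K=\delta=1$, in which nothing is known. The constants $c,C>0$ depend only on $\delta$ and may change from line to line.

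Let $\Pi$ be the smoothing matrix, with $\Pi_{ij}=1/|\mathcal N_a|$ if $i,j\in\mathcal N_a$ for some $a$, and $\Pi_{ij}=0$ otherwise. Let $\mathfrak S$ be the group of permutations that preserve every neighborhood. A *pattern* is a nonzero symmetric matrix $\Delta$ with zero diagonal. Its relabelings are $\Delta^\pi_{ij}=\Delta_{\pi(i)\pi(j)}$ for $\pi\in\mathfrak S$.

**Definition 3.1 (Sample complexity).** A test *succeeds against* $\Delta$ if the following hold for all $P,Q\in\mathcal P_\rho$. It rejects with probability at most $0.1$ when $Q=P$. It rejects with probability at least $0.9$ when $Q-P=\Delta^\pi$ for some $\pi\in\mathfrak S$.

For a sequence of tests $\psi=(\psi_h)_{h\ge2}$, let $h_\psi(\Delta)$ be the least $h_0\geq 2$ such that $\psi_h$ succeeds against $\Delta$ for all $h\ge h_0$. The *oracle sample complexity* is $h^*(\Delta)=\min_\psi h_\psi(\Delta)$.

Write $M_{SS'}$ for a submatrix, $\|M\|_F$ for the Frobenius norm, $\|M\|$ for the operator norm, and $\|M\|_{2,\infty}$ for the largest Euclidean row norm. For a symmetric matrix $M$, define the weighted subgraph density
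$$
\mu(M)=\max_{S\neq\emptyset}\frac{\|M_{SS}\|_F^2}{|S|}.
$$

**Definition 3.2 (Signal level).** The signal level of $\Delta$ is
$$
\Gamma(\Delta)=\max\left\{\mu(\Delta),\ \ \sqrt{\frac{\mu(\Delta^2)}{n}},\ \ \|\Delta\Pi\|_{2,\infty}^2,\ \ \frac{\|\Delta\Pi\|_F^2}{\sqrt n},\ \ \|\Pi\Delta\Pi\|_F^2\right\},
$$
where $\Delta^2$ is the matrix square, including its diagonal.

The first term measures how strongly a group changes its internal links. The second measures the size and mutual alignment of the changes in a group's rows. The last three measure changes in one node's degrees into the neighborhoods, in all such degrees together, and in the edge counts between neighborhoods. Note that $\Gamma(t\Delta)=t^2\Gamma(\Delta)$. Both densities can be computed in polynomial time by maximum flow [14].

**Theorem 3.3 (Detection boundary).** *For every pattern $\Delta$ with $\max_{ij}|\Delta_{ij}|\le\rho/2$,*
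$$
c\,\frac{\rho}{\Gamma(\Delta)}\ \le\ h^*(\Delta)\ \le\ C\left\lceil\frac{\rho\log n}{\Gamma(\Delta)}\right\rceil .
$$

Both ends of this range occur. A weak uniform shift is detected by the edge count with no logarithmic factor, while a change in one unknown edge requires that factor. The main difficulty is the lower bound, which holds in the following stronger form.

**Theorem 3.4 (Impossibility with a known baseline).** *Let $h\ge1$, and let $P$ be any link probability matrix with $v=\min_{i<j}P_{ij}(1-P_{ij})>0$. Suppose $P+\Delta^\pi$ has entries in $[0,1]$ for all $\pi\in\mathfrak S$. Let $\mathbb P_0$ be the law of the data when $Q=P$. Let $\mathbb P_1$ be their law when $Q=P+\Delta^\pi$ and $\pi$ is uniform on $\mathfrak S$. Then*
$$
d_{\rm TV}(\mathbb P_0,\mathbb P_1)\le C\sqrt{h\,\Gamma(\Delta)/v}.
$$

**Remark 3.5 (Tests that ignore node names).** Suppose $P$ is a stochastic block model with blocks $\mathcal N_a$. A test invariant under relabeling then has the same power at every $P+\Delta^\pi$. Theorem 3.4 therefore bounds its power minus its size at the single fixed pair $(P,P+\Delta)$. This applies to spectral tests and to the smoothing statistic of [22].

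## 4 Model-free multiple change-point detection

Now let $A^{(1)},\dots,A^{(T)}$ be independent networks with link probability matrices $P^{(t)}\in\mathcal P_\rho$. The change-points $\tau_1<\dots<\tau_J$ are the times at which $P^{(t)}\ne P^{(t+1)}$. Set $\tau_0=0$, $\tau_{J+1}=T$ and $\Delta_j=P^{(\tau_j+1)}-P^{(\tau_j)}$.

### 4.1 A screening and selection algorithm

**Local test.** Pair $2m$ earlier snapshots with $2m$ later ones, and let $X^{(1)},\dots,X^{(2m)}$ be the differences, later minus earlier. Put
$$
U=\sum_{l\le m}X^{(l)},\qquad V=\sum_{l>m}X^{(l)},\qquad N_{ij}=\sum_{l\le m}|X^{(l)}_{ij}| .
$$
A *probe* is a nonzero positive semidefinite operator $F$ on $\mathbb R^{n\times n}$, together with an integer *cost* $s\ge1$. Let $W$ be the orthogonal projection of $FV$ onto the symmetric zero-diagonal matrices, and define
$$
Z_F=\frac{\sum_{i<j}W_{ij}U_{ij}}{\big(\sum_{i<j}W_{ij}^2N_{ij}\big)^{1/2}},\qquad\text{with }0/0=0 .
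$$
A *dictionary* $\mathcal D$ is a finite set of probes, at most $5n^s$ of which have cost $s$. The local test at level $\alpha$ rejects if some probe satisfies
$$
Z_F>\sqrt{2s\log(6n/\alpha)}.
$$
Its power is governed by the *strength* of the best probe,
$$
\Gamma_{\mathcal D}(\Delta)=\max_{(F,s)\in\mathcal D}\frac{\langle\Delta,F\Delta\rangle}{\sqrt s\,\|F\|_{\rm HS}+s\|F\|},
$$
where $\|F\|_{\rm HS}$ is the Hilbert–Schmidt norm. In the setting of Section 3 we take $m=\lfloor h/2\rfloor$ and $\alpha=0.1$.

The *model-free dictionary* consists of the following orthogonal projections, where $e_i$ is the $i$th coordinate vector.

1. The smoothing probes $X\mapsto e_ie_i^{\top}X\Pi$ for each $i$, $X\mapsto X\Pi$ and $X\mapsto\Pi X\Pi$, all of cost one.
2. The row probes $X\mapsto e_ie_i^{\top}X$ and the identity, all of cost one.
3. The restriction to $S\times S$, of cost $|S|$, for each node set with $|S|\ge2$.

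The *fast dictionary* keeps only the sets with $|S|=2$ in item 3. Its local test runs in time linear in the size of the data. Neither test uses $\rho$.

**Screening.** For all positive integers $t,m,r$ with $2mr\le\min(t,T-t)$, apply the local test at level $\alpha/T^3$ to the time blocks
$$
(t-2mr,\ t-2m(r-1)]\qquad\text{and}\qquad(t+2m(r-1),\ t+2mr].
$$
If it rejects, flag the interval $\{t-2mr+1,\dots,t+2mr-1\}$.

**Selection.** Examine the flagged intervals in order of increasing length. Keep each one that is disjoint from those already kept. The centers of the kept intervals are the estimates $\hat\tau_1<\dots<\hat\tau_{\hat J}$.

### 4.2 Theoretical guarantees

Define the worst-case loss of a sequence of tests by
$$
\mathcal R(\psi)=\sup_\Delta\frac{h_\psi(\Delta)}{h^*(\Delta)},
$$
where the supremum is over all patterns with $\max_{ij}|\Delta_{ij}|\le\rho/2$.

**Theorem 4.1 (The price of being model-free).** *For every $\rho\in(0,1]$,*
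$$
c\,\frac{n^{1/3}}{\log n}\ \le\ \inf_\psi\mathcal R(\psi)\ \le\ C\,n^{1/3}\log n .
$$
*The local test with the model-free dictionary satisfies the upper bound. With the fast dictionary, $\mathcal R(\psi)\le Cn^{1/2}\log n$.*

The lower bound comes from changes with irregular signs on about $n^{2/3}$ nodes. The fast dictionary is weakest against a uniform change on $\sqrt n$ nodes, which is the pattern behind the planted clique barrier in [17].

**Theorem 4.2 (Consistency of multiple change-point detection).** *Fix a dictionary $\mathcal D$ and $\alpha\in(0,1/2)$, and set*
$$
h_j=C\log(T/\alpha)\left\lceil\frac{\rho\log(nT/\alpha)}{\Gamma_{\mathcal D}(\Delta_j)}\right\rceil .
$$
*With probability at least $1-2\alpha$, both of the following hold.*

1. *Every kept interval contains a change-point.*
2. *Every $\tau_j$ with $\min(\tau_j-\tau_{j-1},\tau_{j+1}-\tau_j)\ge3h_j$ is the only change-point in some kept interval, whose center is within $h_j$ of $\tau_j$.*

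*If all change-points satisfy this spacing condition, then on this event $\hat J=J$ and $|\hat\tau_j-\tau_j|<h_j$ for all $j$.*

**Remark 4.3 (Comparison with fixed norms).** Let $d_{2,\infty}=n^{-1/2}\|\Delta\|_{2,\infty}$ and $d_F=n^{-1}\|\Delta\|_F$. Even the fast dictionary has $\Gamma_{\mathcal D}\ge\frac12\max(\sqrt n\,d_{2,\infty}^2,\ n\,d_F^2)$. Ignoring logarithms, a window of length $h$ therefore suffices when $d_{2,\infty}^2\gtrsim\rho/(h\sqrt n)$. The condition in [22] is $d_{2,\infty}^2\gtrsim(nh)^{-1/2}$, for piecewise Lipschitz graphons. That result also covers $h=1$, which our tests do not.

## 5 Examples

Table 1 evaluates $\Gamma$ for several changes whose nonzero entries have size of order $\varepsilon$. The first two rows reproduce, up to logarithms, the boundaries for a planted community [3, 6] and, when $b\asymp n$, for a sparse principal component [5]. The last two rows show what is gained by knowing the neighborhoods.

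**Table 1.** Signal levels, with $K=1$ except in the last row.

| Change | Order of $\Gamma/\varepsilon^2$ |
|---|---|
| Uniform increase among $s$ nodes | $\max(s,\ s^4/n^2)$ |
| $\varepsilon(uw^\top+wu^\top)$, with $u,w$ balanced sign vectors on disjoint sets of sizes $a\le b$ | $\max(a,\ b\sqrt{a/n})$ |
| Uniform increase of all links of one node | $n$ |
| $\Delta_{ij}=\varepsilon(u_i+u_j)$, with $u$ a balanced sign vector | $n^{3/2}$ |
| One node switches between two equal communities | $\sqrt n$ |
| The same switch, with the communities as neighborhoods | $n$ |

Each of the five terms in $\Gamma$ exceeds the other four by a power of $n$ in one of these examples, so none can be dropped. For unweighted increases, two of them become redundant.

**Corollary 5.1 (Arbitrary planted graphs).** *Let $K=1$ and $\Delta=\varepsilon B$, where $B$ is the adjacency matrix of any graph with $e\geq 1$ edges, maximum degree $d$ and maximum average degree $\mu(B)$. Then*
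$$
\Gamma(\Delta)\asymp\varepsilon^2\max\{\mu(B),\ d^2/n,\ e^2/n^2\}.
$$
*In particular, suppose one Erdős–Rényi graph of density $\rho_0$ has its link probabilities raised by $\varepsilon$ on a random copy of this graph. No test is asymptotically better than guessing if*
$$
\frac{\varepsilon^2}{\rho_0(1-\rho_0)}\max\{\mu(B),\ d^2/n,\ e^2/n^2\}\to0 .
$$

## 6 Conclusion

Five explicit quantities determine the difficulty of detecting any change in a network with independent edges, up to a factor $\log n$. No single test attains this benchmark for all changes, and the unavoidable loss has exponent exactly $1/3$.

The tests that attain Theorem 3.3 and the exponent $1/3$ scan over node subsets and can take exponential time. Our upper bounds use at least two snapshots on each side of the change. We also treat the neighborhoods as given and bounded in number. The boundary for a single snapshot, and for the many small neighborhoods of a general graphon, remains open.

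## 7 Supplementary material: proof of theorems

Let $\|X\|_4$ denote the Schatten 4-norm, so that $\|X\|_4^2=\|XX^\top\|_F$ for real $X$. It does not increase when we pass to a submatrix. It also satisfies $\|X^\top Y\|_F\le\|X\|_4\|Y\|_4$ and $\|XY\|_4\le\|X\|\,\|Y\|_4$.

**Proposition 7.1 (Two known inequalities).**

(i) *(Carlen, Lieb and Loss [7].) If $\pi$ is a uniform permutation of $\{1,\dots,k\}$ and $f_1,\dots,f_k\ge0$, then*
$$
\mathbb E\prod_i f_i(\pi(i))\le\prod_i\Big(\frac1k\sum_l f_i(l)^2\Big)^{1/2}.
$$

(ii) *(Triangular truncation; see [13].) If $X$ is symmetric with zero diagonal and $L$ is its upper triangular part, then $\|L\|_4\le2\|X\|_4$.*

To verify the constant in (ii), write $2L=X+\mathrm iY$ with $Y$ Hermitian. Since $L$ is nilpotent, $\operatorname{tr}(X+\mathrm iY)^4=0$. Taking real parts and applying Hölder's inequality gives $\|Y\|_4^4\le6\|X\|_4^2\|Y\|_4^2$. Hence $2\|L\|_4\le(1+\sqrt6)\|X\|_4$.

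By (i) and the bound $e^x\le1+x+x^2$ for $|x|\le1$, every array with $|\omega_{il}|\le1/2$ satisfies
$$
\log\mathbb E\exp\Big(\sum_i\omega_{i\pi(i)}\Big)\le\frac1k\sum_{i,l}\big(\omega_{il}+2\omega_{il}^2\big).\tag{1}
$$

For a bounded random vector $x$ with an independent copy $x'$, define
$$
\Phi(x)=\log\mathbb E\,e^{\langle x,x'\rangle}.
$$
Theorem 3.4 will follow from a bound on $\Phi(\Delta^\pi)$. The idea is to average over the row labels first. This leaves the same problem for a smaller Gram matrix, whose signal level is at most a constant times the square of the original one.

**Lemma 7.2 (Properties of $\Phi$).**

(a) *If $L$ is linear and $\|L\|\le1$, then $0\le\Phi(Lx)\le\Phi(x)$.*

(b) *If $x$ and $y$ are independent, then $\log\mathbb Ee^{\langle x,y\rangle}\le\frac12\Phi(x)+\frac12\Phi(y)$.*

(c) *For arbitrarily dependent $x_1,\dots,x_r$, we have $\Phi(\sum_lx_l)\le\frac1r\sum_l\Phi(rx_l)$.*

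*Proof.* For independent $x$ and $y$,
$$
\mathbb Ee^{\langle x,y\rangle}=\sum_{d\ge0}\frac{\langle\mathbb Ex^{\otimes d},\mathbb Ey^{\otimes d}\rangle}{d!}.
$$
Part (a) follows because $L^{\otimes d}$ is a contraction. Part (b) follows from the Cauchy–Schwarz inequality.

For (c), the sum is the image of $\sqrt r(x_1,\dots,x_r)$ under a contraction. So (a) bounds $\Phi(\sum_l x_l)$ by $\log\mathbb E\exp(r\sum_l\langle x_l,x_l'\rangle)$. Now apply Hölder's inequality with $r$ equal exponents. ∎

For a $p\times q$ matrix $M$, put $M^{\pi,\sigma}_{ij}=M_{\pi(i)\sigma(j)}$, where $\pi$ and $\sigma$ are independent uniform permutations. Define
$$
\Phi_2(M)=\Phi(M^{\pi,\sigma})=\log\mathbb Ee^{\langle M,M^{\pi,\sigma}\rangle}.
$$
For a square matrix, also define
$$
\Phi_1(M)=\Phi(M^{\pi,\pi})=\log\mathbb Ee^{\langle M,M^{\pi,\pi}\rangle}.
$$
With $S$ and $S'$ ranging over nonempty sets of rows and columns, let
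$$
\gamma(M)=\max_{S,S'}\max\left\{\frac{\|M_{SS'}\|_F^2}{|S|+|S'|},\ \frac{\|M_{S\cdot}\|_4^2}{\sqrt{(p+q)|S|}},\ \frac{\|M_{\cdot S'}\|_4^2}{\sqrt{(p+q)|S'|}}\right\}.
$$
For a $k\times k$ matrix, let $\gamma_1(M)=\max\{\gamma(M),\ (\sum_i|M_{ii}|)^2/k\}$.

Call a matrix *centered* if all its row sums and column sums vanish. Let $H$ denote the projection orthogonal to the all-ones vector $\mathbf 1$, in whichever dimension is needed. The function $\sqrt\gamma$ is a norm invariant under row and column permutations. Averaging over such permutations cannot increase it, so
$$
\gamma(HMH)\le16\,\gamma(M).\tag{2}
$$

**Lemma 7.3 (Squaring step).** *Let $M$ be a centered $p\times q$ matrix with $\gamma(M)\le1/64$, and let $\beta=\max(p/q,q/p)$. There are centered square matrices $G$ and $G'$, of sizes $q$ and $p$, such that*
$$
\Phi_2(M)\le\tfrac12\Phi_1(G)+\tfrac12\Phi_1(G'),\qquad\max\{\gamma_1(G),\gamma_1(G')\}\le C_0\beta\,\gamma(M)^2,
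$$
*where $C_0$ is an absolute constant.*

*Proof.* Write $\gamma=\gamma(M)$. In any submatrix $M_{SS'}$, the squared norms of the rows and columns add up to $2\|M_{SS'}\|_F^2\le2\gamma(|S|+|S'|)$. One of these rows or columns therefore has squared norm at most $2\gamma$. Starting from $M$, repeatedly delete such a row or column until none remain.

Let $B_{ij}=M_{ij}$ if row $i$ is deleted before column $j$, and $B_{ij}=0$ otherwise. Let $B'=M-B$. Every row of $B$ and every column of $B'$ has squared norm at most $2\gamma$.

For a set $S$ of columns, apply Proposition 7.1(ii) to
$$
\begin{pmatrix}0&M_{\cdot S}\\M_{\cdot S}^\top&0\end{pmatrix},
$$
with indices listed in order of deletion. Its upper triangular part contains $B_{\cdot S}$ as a submatrix. Thus $\|B_{\cdot S}\|_4\le2^{5/4}\|M_{\cdot S}\|_4\le3\|M_{\cdot S}\|_4$.

Set $R=2HBH$ and $R'=2HB'H$. Since $M$ is centered, $M=(R+R')/2$. Lemma 7.2(c) gives
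$$
\Phi_2(M)\le\tfrac12\Phi_2(R)+\tfrac12\Phi_2(R').
$$
We treat $R$. The argument for $R'$ is the same after transposition.

Left multiplication by $H$ at most doubles the largest row norm and does not increase Schatten norms. Right multiplication by $H$ does not increase row norms, and it subtracts the average over column permutations. Therefore
$$
\|R\|_{2,\infty}^2\le32\gamma,\qquad\|R_{\cdot S}\|_4^2\le144\gamma\sqrt{(p+q)|S|}\quad\text{for all }S.\tag{3}
$$

Condition on $\sigma$ and put $\omega_{il}=\sum_jR_{ij}R_{l\sigma(j)}$. Then $\langle R,R^{\pi,\sigma}\rangle=\sum_i\omega_{i\pi(i)}$. Moreover $\sum_l\omega_{il}=0$, and $|\omega_{il}|\le32\gamma\le1/2$ by (3). Inequality (1) yields
$$
\log\mathbb E_\pi e^{\langle R,R^{\pi,\sigma}\rangle}\le\frac2p\sum_{i,l}\omega_{il}^2=\langle G,G^{\sigma,\sigma}\rangle,\qquad G=\sqrt{2/p}\;R^\top R .
$$
Hence $\Phi_2(R)\le\Phi_1(G)$, and $G$ is symmetric and centered.

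It remains to bound $\gamma_1(G)$. By (3), and since $\|R\|^2\le\|R\|_F^2\le32\gamma p$,
$$
\begin{aligned}
\|G_{SS'}\|_F^2&\le\frac2p\|R_{\cdot S}\|_4^2\|R_{\cdot S'}\|_4^2\le2\cdot144^2\gamma^2\,\frac{p+q}{p}\sqrt{|S||S'|},\\
\|G_{\cdot S}\|_4^2&\le\frac2p\|R\|^2\|R_{\cdot S}\|_4^2\le64\cdot144\,\gamma^2\sqrt{(p+q)|S|},\\
\sum_j|G_{jj}|&=\sqrt{2/p}\,\|R\|_F^2\le32\gamma\sqrt{2p}.
\end{aligned}
$$
These three bounds give $\gamma_1(G)\le C_0\beta\gamma^2$. ∎

**Lemma 7.4 (Centered matrices).** *There is an absolute constant $c_0>0$ such that every centered square matrix $M$ with $\gamma_1(M)\le c_0$ satisfies $\Phi_1(M)\le75\,\gamma_1(M)$.*

*Proof.* Choose $c_0$ so that $272c_0\le1/64$ and $2\cdot272^2C_0c_0\le1$. We use induction on the size $k$ of $M$. If $k=1$, then $M=0$. Let $k\ge2$ and write $\gamma=\gamma_1(M)$, $p=\lfloor k/2\rfloor$ and $q=k-p$.

We first decouple rows from columns. Let $I$ be a uniform subset of size $p$, independent of $\pi$. For $i\ne j$, the probability that $i\in I$ and $j\notin I$ is $1/\lambda$, where $\lambda=k(k-1)/(pq)\le4$. By Jensen's inequality,
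$$
e^{\Phi_1(M)}\le\mathbb E\exp\Big(D+\lambda\sum_{i\in I,\,j\notin I}M_{ij}M_{\pi(i)\pi(j)}\Big),\qquad D=\sum_iM_{ii}M_{\pi(i)\pi(i)}.
$$
The set $I'=\pi(I)$ is uniform and independent of $I$. Given $(I,I')$, the restrictions of $\pi$ are independent uniform bijections $I\to I'$ and $I^c\to I'^c$.

Write $M_{II^c}=X_I+Y_I$ with $X_I=HM_{II^c}H$. The two summands lie in orthogonal subspaces, and both subspaces are invariant under row and column permutations. The double sum above is therefore at most
$$
\langle X_I,X_{I'}^\pi\rangle+\tfrac12\|Y_I\|_F^2+\tfrac12\|Y_{I'}\|_F^2,
$$
where $X^\pi_{I'}$ is $X_{I'}$ relabeled by the two bijections. Hölder's inequality and the independence of $I$ and $I'$ give
$$
3\Phi_1(M)\le\log\mathbb Ee^{3D}+2\log\mathbb Ee^{6\|Y_I\|_F^2}+\log\mathbb Ee^{3\lambda\langle X_I,X^\pi_{I'}\rangle}.\tag{4}
$$

For the first term, apply (1) with $\omega_{il}=3M_{ii}M_{ll}$, noting that $|\omega_{il}|\le6\gamma\le1/2$. This gives
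$$
\log\mathbb Ee^{3D}\le\frac6k\Big(\sum_i|M_{ii}|\Big)^2\le6\gamma .
$$

For the second term, let $\zeta=\mathbf 1_I-(p/k)\mathbf 1$. Since $M$ is centered, $M\mathbf 1_{I^c}=-M\zeta$ and $M^\top\mathbf 1_I=M^\top\zeta$. Consequently
$$
6\|Y_I\|_F^2\le\frac6q\|M\zeta\|_2^2+\frac6p\|M^\top\zeta\|_2^2\le\|L\zeta\|_2^2,\qquad L=\sqrt{6/p}\begin{pmatrix}M\\M^\top\end{pmatrix}.
$$
Because $\|M\|_F^2\le2k\gamma$ and $k\le3p$, we have $\|L\|_F^2\le72\gamma\le1/2$. Proposition 7.1(i) and Hoeffding's lemma [15] give $\mathbb Ee^{\langle w,\zeta\rangle}\le e^{\|w\|_2^2/4}$ for every vector $w$. With $g$ an independent standard Gaussian vector,
$$
\mathbb Ee^{\|L\zeta\|_2^2}=\mathbb Ee^{\sqrt2\langle g,L\zeta\rangle}\le\mathbb Ee^{\|L^\top g\|_2^2/2}=\det(\mathrm{Id}-LL^\top)^{-1/2}\le e^{\|L\|_F^2}.
$$
So the second term in (4) is at most $144\gamma$.

For the third term, condition on $(I,I')$ and apply Lemma 7.2(b). This bounds it by $\max_I\Phi_2(\sqrt{3\lambda}X_I)$. We have $\gamma(M_{II^c})\le\sqrt2\gamma$, so (2) gives $\gamma(\sqrt{3\lambda}X_I)\le272\gamma$. Lemma 7.3 applies with $\beta\le2$. It produces centered matrices of size less than $k$ with
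$$
\gamma_1\le2C_0(272\gamma)^2\le\gamma .
$$
By the induction hypothesis, the third term is at most $75\gamma$.

Adding the three bounds gives $3\Phi_1(M)\le225\gamma$. ∎

**Lemma 7.5 (Exponential moment of the overlap).** *Let $\theta$ be a pattern with $\Gamma(\theta)\le c$, and let $\pi$ be uniform on $\mathfrak S$. Then $\Phi(\theta^\pi)\le C\,\Gamma(\theta)$.*

*Proof.* Write $\Gamma=\Gamma(\theta)$ and $\bar H=\mathrm{Id}-H$. Split $\theta$ into its $K^2$ blocks, and split each block into four parts by applying $H$ or $\bar H$ on each side. By Lemma 7.2(c), it suffices to bound $\Phi$ for the random relabelings of
$$
HMH,\quad HM\bar H,\quad\bar HMH,\quad\bar HM\bar H,\qquad\text{where }M=4K^2\,\theta_{\mathcal N_a\mathcal N_b}.
$$
Let $p=|\mathcal N_a|$ and $q=|\mathcal N_b|$. Both lie in $[\delta n,n]$, and $K\le1/\delta$.

The part $\bar HM\bar H$ is fixed by every relabeling. Its value of $\Phi$ is $\|\bar HM\bar H\|_F^2\le C\|\Pi\theta\Pi\|_F^2\le C\Gamma$.

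Next, $HM\bar H=y\mathbf 1^\top/\sqrt q$ with $y=HM\mathbf 1/\sqrt q$. The entries of $y$ sum to zero. The third and fourth terms of $\Gamma$ give $\max_iy_i^2\le C\Gamma$ and $\|y\|_2^2\le C\Gamma\sqrt n$. By (1) with $\omega_{il}=y_iy_l$, this part has $\Phi\le2\|y\|_2^4/p\le C\Gamma^2$. The part $\bar HMH$ is treated in the same way.

For $HMH$, observe that for all node sets $S$ and $S'$,
$$
\|\theta_{SS'}\|_F^2\le\mu(\theta)\,|S\cup S'|,\qquad\|\theta_{S\cdot}\|_4^2=\|(\theta^2)_{SS}\|_F\le\Gamma\sqrt{n|S|}.
$$
Together with (2), these give $\gamma(HMH)\le C\Gamma$.

If $a\ne b$, rows and columns are permuted independently, and Lemmas 7.3 and 7.4 give $\Phi_2(HMH)\le C\Gamma^2$. If $a=b$, then $M$ is symmetric with zero diagonal, so
$$
\sum_i|(HMH)_{ii}|\le\frac3p\|M\mathbf 1\|_1\le3\|M\|_F\le C\sqrt{p\,\Gamma}.
$$
Thus $\gamma_1(HMH)\le C\Gamma$, and Lemma 7.4 gives $\Phi_1(HMH)\le C\Gamma$. ∎

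*Proof of Theorem 3.4.* Let $v_{ij}=P_{ij}(1-P_{ij})$, and let $\pi,\pi'$ be independent and uniform on $\mathfrak S$. The second moment of the likelihood ratio is
$$
1+\chi^2(\mathbb P_1\|\mathbb P_0)=\mathbb E\prod_{i<j}\Big(1+\frac{\Delta^\pi_{ij}\Delta^{\pi'}_{ij}}{v_{ij}}\Big)^h\le\mathbb E\exp\Big(h\sum_{i<j}\frac{\Delta^\pi_{ij}\Delta^{\pi'}_{ij}}{v_{ij}}\Big).\tag{5}
$$
The inequality is valid because each factor is the expectation of a product of two likelihood ratios, and so is nonnegative.

The vector $(\sqrt{h/v_{ij}}\,\Delta^\pi_{ij})_{i<j}$ is the image of $\sqrt{h/v}\,\Delta^\pi$ under a fixed contraction. If $h\Gamma(\Delta)/v\le c$, Lemmas 7.2(a) and 7.5 therefore give $\chi^2\le Ch\Gamma(\Delta)/v$. The claim follows from $d_{\rm TV}\le\frac12\sqrt{\chi^2}$. If $h\Gamma(\Delta)/v>c$, the claim holds trivially for large $C$. ∎

We turn to the upper bounds.

**Lemma 7.6 (Size and power of the local test).** *Let the earlier and later snapshots have link probability matrices $P,Q\in\mathcal P_\rho$. If $P=Q$, the local test rejects with probability at most $\alpha$. If $Q-P=\Delta$, it fails to reject with probability at most*
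$$
\frac{C\rho\log(6n/\alpha)}{m\,\Gamma_{\mathcal D}(\Delta)} .
$$

*Proof.* Suppose $P=Q$. Condition on $V$ and on all $|X^{(l)}_{ij}|$. The nonzero $X^{(l)}_{ij}$ with $l\le m$ and $i<j$ are then independent fair signs. Hoeffding's inequality gives $\mathbb P(Z_F>z)\le e^{-z^2/2}$. The rejection probability is thus at most $\sum_{s\ge1}5n^s(\alpha/6n)^s\le\alpha$.

Now let $Q-P=\Delta$, and take a probe $(F,s)$ of maximal strength. Put $x=m\Gamma_{\mathcal D}(\Delta)/(4\rho)$. We may assume $x\ge1$, since otherwise the bound is trivial.

Work in the space of symmetric zero-diagonal matrices with the Frobenius inner product, and replace $F$ by its compression to this space. This preserves $\langle\Delta,F\Delta\rangle$, does not increase either norm of $F$, and makes $W=FV$. The matrices $U$ and $V$ are independent, with mean $m\Delta$ and covariance at most $\sigma^2\mathrm{Id}$, where $\sigma^2=4m\rho$. Set
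$$
\xi=m^2\langle\Delta,F\Delta\rangle,\qquad w=\sigma^2\xi\|F\|+\sigma^4\|F\|_{\rm HS}^2 .
$$
The definition of strength gives $\xi\ge x\sigma^2(\sqrt s\|F\|_{\rm HS}+s\|F\|)$. Hence $w/\xi^2\le2/(xs)$.

Since $F$ is positive semidefinite, $\|mF\Delta\|_F^2\le\xi\|F\|$, and so $\sigma^2\mathbb E\|W\|_F^2\le w$. Conditioning on $V$ shows that $\langle W,U\rangle$ has mean $\xi$ and variance at most $2w$. Also, $N$ is independent of $W$ and $\mathbb EN_{ij}\le2m\rho$. Therefore $\mathbb E\sum_{i<j}W_{ij}^2N_{ij}\le w/4$.

Let $z^2=2s\log(6n/\alpha)$. Chebyshev's and Markov's inequalities give
$$
\mathbb P\big(\langle W,U\rangle\le\xi/2\big)\le\frac{16}{xs},\qquad\mathbb P\Big(\sum_{i<j}W_{ij}^2N_{ij}\ge\frac{\xi^2}{16z^2}\Big)\le\frac{8z^2}{xs}.
$$
Outside these two events, the numerator of $Z_F$ exceeds $\xi/4$ and its denominator is less than $\xi/(4z)$. Thus $Z_F>z$. ∎

*Proof of Theorem 3.3.* For the lower bound, apply Theorem 3.4 with $P_{ij}=\rho/2$ for all $i\ne j$, so that $v\ge\rho/4$. A successful test forces $d_{\rm TV}\ge0.8$, and hence $h\ge c\rho/\Gamma(\Delta)$.

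For the upper bound, we build a dictionary from three families of probes.

First, let $S$ attain $\mu(\Delta)$, and put $s=|S|$. Let $M$ be $\Delta_{SS}$ padded with zeros. Include $X\mapsto\langle M^\pi,X\rangle M^\pi$, with cost $s$, for every $\pi\in\mathfrak S$. There are at most $n^s$ distinct such probes. At $\Delta^\pi$, the matching probe has strength $\|M\|_F^2/(\sqrt s+s)\ge\mu(\Delta)/2$.

Second, let $S$ attain $\mu(\Delta^2)$, and put $s=|S|$. Let $G$ be $(\Delta^2)_{SS}$ padded with zeros, which is positive semidefinite. Include the at most $n^s$ probes $F:X\mapsto G^\pi X$, with cost $s$. The matching probe satisfies
$$
\langle\Delta^\pi,F\Delta^\pi\rangle=\|G\|_F^2,\qquad\|F\|_{\rm HS}=\sqrt n\|G\|_F,\qquad\|F\|\le\|G\|_F .
$$
Its strength is at least $\|G\|_F/(2\sqrt{sn})=\frac12\sqrt{\mu(\Delta^2)/n}$.

Third, include the $n+2$ smoothing probes. They are projections of ranks $K$, $nK$ and $K^2$. The best probe of each kind has strength at least $1/(2K)$ times the corresponding term of $\Gamma$, and these terms are invariant under $\mathfrak S$.

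In total there are at most $5n^s$ probes of each cost $s$, and $\Gamma_{\mathcal D}(\Delta^\pi)\ge\Gamma(\Delta)/(2K)$ for every $\pi\in\mathfrak S$. Lemma 7.6 completes the proof. ∎

*Proof of Theorem 4.1.* We begin with the upper bounds. Let $g=\Gamma_{\mathcal D}(\Delta)$ for the model-free dictionary. This quantity is invariant under $\mathfrak S$. The last three terms of $\Gamma(\Delta)$ are at most $2Kg$. The remaining probes give, for every $S$ of size $s$,
$$
\|\Delta\|_{2,\infty}^2\le2g\sqrt n,\qquad\|\Delta\|_F^2\le2gn,\qquad\|\Delta_{SS}\|_F^2\le2gs^{3/2}.
$$
Since $\|(\Delta^2)_{SS}\|_F\le\operatorname{tr}(\Delta^2)_{SS}=\|\Delta_{S\cdot}\|_F^2$, it follows that
$$
\frac{\|\Delta_{SS}\|_F^2}{s}\le2g\min\Big(\sqrt s,\frac ns\Big)\le2gn^{1/3},\qquad
\frac{\|(\Delta^2)_{SS}\|_F}{\sqrt{sn}}\le2g\min\Big(\sqrt s,\sqrt{\frac ns}\Big)\le2gn^{1/4}.
$$
Thus $\Gamma(\Delta)\le2Kn^{1/3}g$. Lemma 7.6 and the lower bound in Theorem 3.3 now give
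$$
h_\psi(\Delta)\le C\lceil\rho\log n/g\rceil\le Cn^{1/3}(\log n)\,h^*(\Delta).
$$

For the fast dictionary, only the bound on $\mu(\Delta)$ changes. The two-node probes give $\Delta_{ij}^2\le3g$. Hence $\|\Delta_{SS}\|_F^2/s\le3g\min(s,n/s)\le3g\sqrt n$.

For the lower bound we may assume that $n$ is large, because $\mathcal R(\psi)\ge1$. Let $n_1=|\mathcal N_1|$, $s=\lfloor n_1^{2/3}\rfloor$ and $\varepsilon=\rho/n$. Take $P_{ij}=\rho/2$ and $v=(\rho/2)(1-\rho/2)$.

Draw a uniform subset $S\subset\mathcal N_1$ of size $s$. Let $\Delta$ have independent fair entries $\pm\varepsilon$ on the pairs inside $S$, and zeros elsewhere. Put $h=\lfloor\eta v/(\varepsilon^2\sqrt s)\rfloor$ for a small absolute constant $\eta>0$.

Let $O=|S\cap S'|$, where $S'$ is an independent copy of $S$. Use the second moment calculation in (5), average over the signs, and apply $\cosh x\le e^{x^2/2}$. This gives
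$$
1+\chi^2\le\mathbb E\exp\Big(\frac{\eta^2O^2}{4s}\Big)\le e^{\eta^2/2}\,\mathbb E\exp\Big(\frac{\eta^2(O-\mathbb EO)^2}{2s}\Big),
$$
where we used $(\mathbb EO)^2=s^4/n_1^2\le s$. Hoeffding's inequality for sampling without replacement [15] gives $\mathbb P(|O-\mathbb EO|\ge t)\le2e^{-2t^2/s}$. So $\chi^2\le1$ when $\eta$ is small enough, and then $d_{\rm TV}\le1/2$.

No test can therefore succeed against all these patterns with $h$ snapshots. For every $\psi$, one of them satisfies $h_\psi(\Delta)>h\ge c\rho/(\varepsilon^2\sqrt s)$. On the other hand, each has $\mu(\Delta)=(s-1)\varepsilon^2$, so Theorem 3.3 gives $h^*(\Delta)\le C\rho\log n/(s\varepsilon^2)$. The ratio is at least $c\sqrt s/\log n\ge cn^{1/3}/\log n$. ∎

*Proof of Theorem 4.2.* There are at most $T^3$ local tests. If the interval attached to a test contains no change-point, all snapshots used by that test have the same law. By Lemma 7.6, with probability at least $1-\alpha$ every flagged interval contains a change-point.

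Let $\tau_j$ satisfy the spacing condition. Choose
$$
m=C'\lceil\rho\log(nT/\alpha)/\Gamma_{\mathcal D}(\Delta_j)\rceil,
$$
with the integer constant $C'$ large enough that Lemma 7.6 bounds the failure probability by $1/e$. Let $r_0=\lceil\log(T/\alpha)\rceil$. For a suitable constant in the definition of $h_j$, we have $2mr_0\le h_j$.

The tests indexed by $(\tau_j,m,r)$ with $r\le r_0$ use disjoint snapshots, all from the two segments adjacent to $\tau_j$. They all fail with probability at most $e^{-r_0}\le\alpha/T$. Thus, with probability at least $1-\alpha$, each such $\tau_j$ is the center of a flagged interval of radius less than $h_j$.

On the intersection of these two events, that interval meets a kept interval of no greater length. Every point of the kept interval is at distance less than $3h_j$ from $\tau_j$, so it contains no other change-point. It must contain some change-point, and therefore contains $\tau_j$. Its center is at distance less than $h_j$ from $\tau_j$.

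Finally, the kept intervals are disjoint and each contains a change-point, so $\hat J\le J$. This gives the last assertion. ∎

*Proof of Corollary 5.1.* By homogeneity, take $\varepsilon=1$. The first, third and fifth terms of $\Gamma(B)$ equal $\mu(B)$, $d^2/n$ and $4e^2/n^2$. The fourth is at most $2ed/n^{3/2}$, which is the geometric mean of the third and fifth.

For the second term, repeatedly delete a vertex of smallest remaining degree. This writes $B=L+L^\top$, where $L$ is a 0–1 matrix with row sums at most $\mu(B)$ and column sums at most $d$. Hence $\|B\|^2\le4\mu(B)d$, and
$$
\|(B^2)_{SS}\|_F^2\le\|B\|^2\|B_{S\cdot}\|_F^2\le4\mu(B)d^2|S| .
$$
The second term is therefore at most twice the geometric mean of the first and third. The impossibility statement is Theorem 3.4 with $h=1$. ∎
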